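# Support Set Reconstruction in Noisy Joint Sparsity Model–2 With Anonymous Sensors

Claude

*Autonomous unpublished manuscript*

*Abstract*—In joint sparsity model–2 (JSM-2), every sensor has its own sensing matrix, and $M=K+1$ measurements per sensor identify a common support set of size $K$ at any noise level once the number $S$ of sensors is large. This presumes that the decoder knows which sensor sent which vector. We ask what remains when the vectors are anonymous, or carry only a header with $G$ values. For fixed $2\le K<M$, ambient dimension $N\to\infty$ and minimum signal to noise ratio $\gamma\ge1$, we prove that the minimax failure probability passes from one to zero when $S\log(1+G\gamma^{(M-K)/2}/S)$ is of order $\log N$. This quantity is bounded in $S$, so there is a noise level that no number of sensors can overcome. We find the exact threshold constant for $S=o(\log N)$ and for infinitely many sensors. In particular, anonymous sensors with $M=K+1$ need $\gamma$ of order $\log^2N$, and at a fixed $\gamma$ they need $M$ of order $\log\log N$. A common sensing matrix has no such barrier.

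*Index Terms*—compressed sensing, support set reconstruction, joint sparsity model–2, anonymous sensors, broken sample problem.

## I. INTRODUCTION

Compressed sensing [1] acquires a sparse vector through a small number of linear measurements. In a sensor network, the vectors $\mathbf x^1,\dots,\mathbf x^S\in\mathbb R^N$ seen by the sensors often share one support set $\mathcal I$ of size $K$. In *joint sparsity model–2* (JSM-2) [2], sensor $s$ reports

$$\mathbf y^s=\mathbf F^s\mathbf x^s+\mathbf n^s\in\mathbb R^M, \tag{1}$$

where the sensing matrices $\mathbf F^s$ are independent. If all sensors use one matrix, (1) is the *multiple measurement vectors model* (MMV). In both models the task is to reconstruct $\mathcal I$.

### A. Information-theoretic Works With Labeled Measurement Vectors

Jin and Rao [3] gave necessary and sufficient conditions for noisy MMV. Park, Yu and Lee [4] analyzed a joint typical decoder for noisy JSM-2. They proved that $M=K+1$ suffices as $S\to\infty$, that additional sensors act like a reduction of the noise, and that JSM-2 can need fewer measurements than MMV. Ramesh *et al.* [5] studied $M<K$ for signals of bounded dynamic range.

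### B. Information-theoretic Works With Unlabeled Data

Inference from two samples whose pairing is lost goes back to DeGroot *et al.* [6]. Bai and Hsing [7] and Jiao *et al.* [8] characterized when dependence between such samples can be detected, assuming that the joint law is known.

In shuffled linear regression, Hsu *et al.* [9] proved lower bounds on the signal to noise ratio (SNR) needed for estimation. Zhang and Li [10] studied joint recovery of a permutation and a support set. Gong *et al.* [11] obtained detection thresholds, including for a sparse regression vector. They also showed that the regression vector can be estimated when the pairing cannot be recovered. In [9]–[11], all samples share one regression vector.

### C. Motivation of This Paper

The comparison of JSM-2 with MMV in [4] leaves out one resource. An MMV decoder can ignore who sent a vector, whereas the JSM-2 decoder pairs each $\mathbf y^s$ with its own $\mathbf F^s$. In the regime $M=K+1$, $S\to\infty$, each packet has a fixed number of measurements but an identifier of $\log_2S$ bits.

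It is thus natural to ask how much of the identifier is needed, and whether the benefits of JSM-2 survive without it. We are not aware of earlier work on this question.

### D. Contributions of This Paper

Let $d:=M-K$, let $\gamma$ be the minimum SNR, and let each packet carry a header with $G$ possible values. The case $G=1$ is fully anonymous, and $G=S$ is the model of [4]. Define

$$\Lambda:=S\log\left(1+\frac{G\gamma^{d/2}}{S}\right). \tag{2}$$

First, Theorems 1 and 3 show that reconstruction succeeds if $\Lambda\ge C_0\log N$ and fails if $\Lambda\le c_0\log N$. This holds for every scaling of $S$, $G$ and $\gamma\ge1$, with no upper bound on the signal amplitudes. For $S=o(\log N)$, the threshold is exactly $\Lambda\sim K\log N$.

Second, Theorems 2 and 4 show that with infinitely many sensors and $G=o(\log N)$, the threshold is exactly

$$\kappa\,G\,\gamma^{d/2}\sim2K\log N. \tag{3}$$

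Here $\kappa=\kappa(K,M)$ is the value of the convex program (6).

Third, we determine the necessary header length up to an additive constant, and we show that anonymous JSM-2 and MMV are incomparable.

## II. NOTATIONS, SYSTEM MODEL AND A COLUMNWISE TYPICAL DECODER

### A. Notations

Let $\mathcal F$ be the set of $M\times K$ matrices of rank $K$. For $\mathbf F\in\mathcal F$, put

$$\mathbf F^+:=(\mathbf F^T\mathbf F)^{-1}\mathbf F^T,\qquad \mathbf Q(\mathbf F):=\mathbf I_M-\mathbf F\mathbf F^+,\qquad\Delta(\mathbf F):=\det(\mathbf F^T\mathbf F)^{1/2}.$$

Unless they are declared fixed, $\mathbf F$ and $\mathbf g$ denote an independent standard Gaussian $M\times K$ matrix and $M$-vector. The density of $\mathcal N(\mathbf 0,v\mathbf I_m)$ is $\varphi_{m,v}$. A subscript set selects columns or entries, and $\mathbb V$ denotes variance.

Unless stated otherwise, $2\le K<M$ are fixed, $N\to\infty$, and $S,G,\gamma$ may depend on $N$. Positive constants $c,C$ depend only on $K,M$, and $\varepsilon\in(0,1)$ is fixed. The abbreviation w.h.p. means with probability tending to one, uniformly over support sets and signals. The symbol $o_P$ is uniform in the same sense.

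### B. System Model – Anonymous JSM-2

In (1), the matrix entries are $\mathcal N(0,1)$, the noise entries are $\mathcal N(0,\sigma^2)$, and all are independent. We scale the minimum amplitude to one, so the signals are arbitrary deterministic vectors supported on $\mathcal I$ with

$$\mathbf x^s_{\mathcal I}\in\Omega:=\{\mathbf x\in\mathbb R^K:|x(i)|\ge1\text{ for all }i\}.$$

We assume $\gamma=\sigma^{-2}\ge1$.

The sensors form $G$ known groups of size $n=S/G$. We write $t\sim s$ if $s$ and $t$ are in the same group, including when $t=s$. The decoder knows $K$, $\sigma$ and all the matrices. From each group it receives only the *unordered collection* of the $n$ measurement vectors. The minimax failure probability is

$$p^*:=\inf_{\hat{\mathcal I}}\ \sup_{\mathcal I,\mathbf x^1,\dots,\mathbf x^S}\mathbb P\{\hat{\mathcal I}\ne\mathcal I\}. \tag{4}$$

Decoders may be randomized. Since a decoder can add noise, $p^*$ is nonincreasing in $\gamma$.

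Put

$$q:=\sigma^d,\qquad r:=nq,\qquad\text{so that}\qquad\Lambda=S\log(1+1/r)\le S/r=G/q. \tag{5}$$

For amplitudes of order one, $q$ is roughly the probability that another sensor's vector lies within noise distance of a given $K$-dimensional subspace. The $S$ true matches are then hidden among about $Sr$ accidental ones, whose number fluctuates by about $\sqrt{Sr}$. The squared ratio $S^2/(Sr)=G/q$ does not grow with $S$. This is the intuition behind the barrier.

For a probability measure $\mu$ on $\Omega$, let $p_\mu(\mathbf y):=\int\varphi_{M,\|\mathbf x\|^2}(\mathbf y)\,\mu(d\mathbf x)$. If $\mu$ has a density, also written $\mu$, define

$$\mathcal V(\mu):=(4\pi)^{-d/2}\,\mathbb E\int_\Omega\frac{\mu(\mathbf x)^2}{\Delta(\mathbf F)\,p_\mu(\mathbf F\mathbf x)}\,d\mathbf x,\qquad\kappa:=\inf_\mu\mathcal V(\mu). \tag{6}$$

### C. Columnwise Typical Decoder Analysis

Let $\mathbb E_j$ integrate the $j$th columns of all the sensing matrices against the standard Gaussian law. The other columns *and the measurement vectors* are held fixed.

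***Definition 1***: For $|\mathcal J|=K$ and $j\in\mathcal J$, a *score* is a function $Z_{\mathcal J,j}$ of the decoder's data with $\mathbb E_j\exp(Z_{\mathcal J,j})\le1$. The set $\mathcal J$ is *columnwise typical* if

$$Z_{\mathcal J,j}\ge\theta:=K\log N+\log\log N\quad\text{for all }j\in\mathcal J.$$

The decoder outputs the columnwise typical set if there is exactly one.

An incorrect set $\mathcal J$ contains some $j\notin\mathcal I$. The $j$th columns are independent of all the other data, so $\mathbb P\{Z_{\mathcal J,j}\ge\theta\}\le e^{-\theta}$. The union bound gives

$$\mathbb P\{\hat{\mathcal I}\ne\mathcal I\}\le\frac1{\log N}+\sum_{j\in\mathcal I}\mathbb P\{Z_{\mathcal I,j}<\theta\}. \tag{7}$$

This is the conditional randomization principle of Candès *et al.* [12], in the likelihood ratio form of [13]. It spares us any analysis of partially correct sets.

We build two scores from a smooth version of the residual test of [4],

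$$\zeta(\mathbf F,\mathbf y):=\exp\left(-\|\mathbf Q(\mathbf F)\mathbf y\|^2/2\sigma^2\right).$$

Both sum over all candidate pairs, as do count tests for correlated databases [14]. The first score, intended for small $r$, is

$$Z^{(1)}_{\mathcal J,j}:=\sum_s\log\frac{\Phi_s}{\mathbb E_j\Phi_s},\qquad\Phi_s:=\sum_{t\sim s}\zeta(\mathbf F^s_{\mathcal J},\mathbf y^t). \tag{8}$$

Different summands involve different matrices, so $\mathbb E_j\exp(Z^{(1)}_{\mathcal J,j})=1$.

***Lemma 1***: For $j\in\mathcal I$,

$$Z^{(1)}_{\mathcal I,j}\ge-X/2-S\log\bar u,$$

where $X\sim\chi^2_{dS}$ and $\bar u>0$ satisfies $\mathbb E\bar u\le n(2+\gamma)^{-d/2}\le r$. If $r\le1$, then also $\mathbb V[\bar u]\le C\sigma/G$.

*Proof*: See Appendix A.

The second score is intended for large $r$. Let $\mathcal W$ be the space of functions on $\mathcal F\times\mathbb R^K$ that equal a constant plus a continuous function of compact support. Let $\mathbb E_o$ average $\mathbf y$ over the sphere of radius $\|\mathbf y\|$. Given $w\in\mathcal W$, $\eta>0$ and $\tau\in(0,1]$, put

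$$h(\mathbf F,\mathbf y):=2^{d/2}w(\mathbf F,\mathbf F^+\mathbf y)\,\zeta(\mathbf F,\mathbf y)\,1\{\|\mathbf y\|\ge\eta\},\qquad\psi:=(1-\mathbb E_j)(1-\mathbb E_o)h,$$

where $\mathbb E_j$ acts on the column of $\mathbf F$ corresponding to $j$. With $T_s:=\sum_{t\sim s}\psi(\mathbf F^s_{\mathcal J},\mathbf y^t)$ and $\nu:=\tau/(1+r)$, define

$$Z^{(2)}_{\mathcal J,j}:=\sum_s\left(\nu T_s-\frac{\nu^2}6T_s^2-\frac{\nu^2}3\mathbb E_jT_s^2\right). \tag{9}$$

This is a score because $\mathbb E_jT_s=0$ and $\exp(x-x^2/6)\le1+x+x^2/3$ for all real $x$. The inequality is due to Delyon [15]. It holds since $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$.

For $\mathbf x\in\Omega$, define

$$a_w(\mathbf x):=\mathbb E\,w(\mathbf F,\mathbf x),\qquad b_w(\mathbf x):=\left(2/\|\mathbf x\|^2\right)^{d/2}\mathbb E\left[w(\mathbf F,\|\mathbf x\|\mathbf F^+\mathbf g)^2\right],$$

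and let $\kappa_w:=\inf_\Omega(2a_w-b_w)$.

***Lemma 2***: Let $S\to\infty$, $G/q\to\infty$ and $j\in\mathcal I$.

(i) For $w\equiv1$ and suitable constants $\eta,\tau$, we have $Z^{(2)}_{\mathcal I,j}\ge cS/(1+r)$ w.h.p.

(ii) Suppose also that $r\to\infty$ and $\sigma\to0$. Fix $w\in\mathcal W$ and $\delta>0$. For $\tau=1$ and a sufficiently small fixed $\eta$, we have $Z^{(2)}_{\mathcal I,j}\ge(\kappa_w-\delta)G/(2q)$ w.h.p.

*Proof*: See Appendix A.

The best weight attains the constant in (6).

***Lemma 3***: We have $\sup_{w\in\mathcal W}\kappa_w=\kappa$ and $(K/2)^{d/2}\le\kappa<\infty$.

*Proof*: See Appendix B.

## III. MAIN RESULTS

### A. Sufficient Conditions

**Theorem 1**: There is $C_0=C_0(K,M)$ such that $\Lambda\ge C_0\log N$ implies $p^*\to0$. If $S=o(\log N)$, then $\Lambda\ge(1+\varepsilon)K\log N$ implies $p^*\to0$.

*Proof*: By (7), it suffices to show that the scores of $\mathcal I$ exceed $\theta$ w.h.p. From (5), $G/q\to\infty$. Since $G/q\le(G/\sigma)^d$, also $\sigma/G\to0$. The identity $\mathbb Ee^{X/4}=2^{dS/2}$ and the Chernoff bound give

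$$X/2\le dS+\sqrt{\log N}\quad\text{w.h.p.} \tag{10}$$

Let $r_0\le1$ be a small constant. If $r\le r_0$, we use (8). By Lemma 1 and the Markov and Chebyshev inequalities,

$$\mathbb P\{\bar u>2\sqrt r\}\le\min\left(\sqrt r,\frac{C\sigma}{Gr}\right)\le C(\sigma/G)^{1/3}\to0.$$

Hence, for $r_0$ small enough, w.h.p.

$$Z^{(1)}_{\mathcal I,j}\ge\frac S2\log\frac1r-(d+1)S-\sqrt{\log N}\ge\frac\Lambda4-\sqrt{\log N}.$$

If $r>r_0$, we use (9). Here $\Lambda\le(1+1/r_0)S/(1+r)$, so $S\to\infty$, and Lemma 2(i) gives $Z^{(2)}_{\mathcal I,j}\ge c\Lambda$ w.h.p. Choosing $C_0$ large proves the first claim.

For the second claim, $\Lambda/S\to\infty$ forces $r\to0$. By Markov's inequality, $\bar u\le r\log(1/r)$ w.h.p. Together with (10), this gives

$$Z^{(1)}_{\mathcal I,j}\ge S\log\frac1r-S\log\log\frac1r-dS-\sqrt{\log N}=(1-o(1))\Lambda,$$

which exceeds $\theta$ for large $N$. ∎

**Theorem 2**: Let $G=o(\log N)$ and

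$$\kappa G\gamma^{d/2}\ge(2+\varepsilon)K\log N. \tag{11}$$

Then $p^*\to0$ whenever $S/\log N\to\infty$. In particular, $\lim_{N\to\infty}\limsup_{S\to\infty}p^*=0$.

*Proof*: By monotonicity in $\gamma$, we may assume equality in (11). Then $G/q$ is of order $\log N$, so $\sigma\to0$ and $r=Sq/G\to\infty$. By Lemma 3, choose $w$ and $\delta$ with $(2+\varepsilon)(\kappa_w-\delta)>2\kappa$. Lemma 2(ii) and (7) give $p^*\to0$.

For the last claim, choose for each $N$ some $S\ge\log^2N$ at which $p^*$ is within $1/N$ of its limit superior. ∎

### B. Discussions on the Sufficient Conditions

By (2), one header bit is worth about $6/d$ dB of SNR. Missing labels can therefore be replaced by a short header, by a higher SNR, or by a few more measurements.

***Corollary 1***:

(i) If $G\gamma^{d/2}\ge2C_0\log N$, then $p^*\to0$ for every $S\ge2C_0\log N$.

(ii) Let $G=1$, fix $K$, and let $M$ grow. If $M\ge K+200\log\log N$ and $S=\lceil\log N\rceil$, then $p^*\to0$.

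*Proof*: (i) Since $\Lambda$ increases with $S$, we have $\Lambda\ge(2\log2)C_0\log N$, and Theorem 1 applies.

(ii) The inequality (7) and the first sentence of Lemma 1 hold for every $M$, with no hidden constants. W.h.p., $\bar u\le S^23^{-d/2}$ and $X\le1.05\,dS$. Thus, for large $N$,

$$Z^{(1)}_{\mathcal I,j}\ge S(d/50-2\log S)\ge S\log\log N\ge\theta.\qquad∎$$

### C. Necessary Conditions

Draw $\mathcal I$ uniformly, draw the $\mathbf x^s_{\mathcal I}$ independently from a law $\mu$ on $\Omega$, and list the vectors of each group in uniformly random order. The resulting Bayes failure probability is at most $p^*$.

For one sensor, write $\mathbf y=\mathbf F\mathbf x+\mathbf n$ and $\ell(\mathbf F,\mathbf y):=p(\mathbf y|\mathbf F)/p(\mathbf y)$. If $\ell$ is square integrable under the product of the marginals, it has a singular value expansion

$$\ell(\mathbf F,\mathbf y)=\sum_{i\ge0}\lambda_ie_i(\mathbf F)e'_i(\mathbf y),\qquad1=\lambda_0\ge\lambda_1\ge\cdots,\qquad e_0=e_0'=1.$$

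***Lemma 4***: Let $\mu$ be a density with $\mathcal V(\mu)<\infty$. Then

$$\sum_{i\ge0}\lambda_i^2\le(1+\sigma^2)^d\,\mathcal V(\mu)/q.$$

Moreover, $\lambda_i^2\le\delta_i$ for $i\ge1$, where $1>\delta_1\ge\delta_2\ge\cdots\to0$ is a sequence that does not depend on $\sigma$.

*Proof*: See Appendix B.

Let $\mathbb P_{\mathcal J}$ be the law of the data given $\mathcal I=\mathcal J$. Under the reference law $\mathbb P_0$, the vectors are i.i.d. with density $p(\mathbf y)$ and independent of the matrices. Put $L_{\mathcal J}:=d\mathbb P_{\mathcal J}/d\mathbb P_0$. Its law under $\mathbb P_0$ does not depend on $\mathcal J$, so we often write $L$.

The success probability of a decoder equals $\binom NK^{-1}\sum_{\mathcal J}\mathbb E_0[L_{\mathcal J}1\{\hat{\mathcal I}=\mathcal J\}]$. The Cauchy–Schwarz inequality and the bound $L\le\Theta+(L-\Theta)_+$ give, respectively,

$$1-p^*\le\binom NK^{-1/2}(\mathbb E_0L^2)^{1/2}, \tag{12}$$

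$$1-p^*\le\Theta\binom NK^{-1}+\mathbb E_0(L-\Theta)_+\qquad(\Theta>0). \tag{13}$$

We use the following known identity.

***The broken sample identity ([7]; [8, Theorem 1 and Remark 1])***: For $n$ i.i.d. pairs whose pairing is hidden by a uniform permutation, the second moment of the likelihood ratio under independence is the coefficient of $z^n$ in $\prod_{i\ge0}(1-z\lambda_i^2)^{-1}$.

As $\lambda_0=1$, this coefficient is the sum of the coefficients of $z^0,\dots,z^n$ in the product over $i\ge1$. These coefficients are nonnegative, and the groups are independent. Hence

$$\log\mathbb E_0L^2\le S\log\frac1z-G\sum_{i\ge1}\log(1-z\lambda_i^2),\qquad0<z\le1. \tag{14}$$

**Theorem 3**: For all $N$, $S$, $G$ and $\gamma\ge1$,

$$1-p^*\le\binom NK^{-1/2}\exp\left(\frac\Lambda2+C\min(S,\Lambda)\right).$$

Thus $p^*\to1$ if $\Lambda\le c_0\log N$, for some $c_0=c_0(K,M)>0$. If $S=o(\log N)$, then $p^*\to1$ whenever $\Lambda\le(1-\varepsilon)K\log N$.

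*Proof*: Fix $\mu$ with $\mathcal V(\mu)<\infty$, and take $z=r/(1+r)$ in (14). By Lemma 4 and $-\log(1-x)\le x/(1-x)$,

$$\log\mathbb E_0L^2\le\Lambda+\frac{Gz}{1-\delta_1}\cdot\frac{2^d\mathcal V(\mu)}q\le\Lambda+\frac{CS}{1+r}.$$

Now use $1/(1+r)\le\min(1,\log(1+1/r))$ and (12). ∎

The next theorem matches Theorem 2. As in [4, Theorem 3], the number of sensors first tends to infinity with $N$ fixed.

**Theorem 4**: Let $G=o(\log N)$. If

$$\kappa G\gamma^{d/2}\le(2-\varepsilon)K\log N, \tag{15}$$

then $\lim_{N\to\infty}\liminf_{S\to\infty}p^*=1$. If (15) holds with $1-\varepsilon$ in place of $2-\varepsilon$, then $\inf_Sp^*\to1$.

*Proof*: In either case, monotonicity lets us assume equality in the hypothesis, so $\sigma\to0$. Fix $\mu$ with $\mathcal V(\mu)\le(1+\varepsilon/4)\kappa$, and put

$$H_m:=-G\sum_{i=1}^m\log(1-\lambda_i^2),\qquad H:=\lim_mH_m.$$

For each $m$, Lemma 4 gives

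$$H\le\frac{Gm}{1-\delta_1}+\frac{(1+\sigma^2)^d\,G\,\mathcal V(\mu)}{(1-\delta_m)\,q}.$$

Since $q\to0$ and $\delta_m\to0$, we get $H\le(1+o(1))G\mathcal V(\mu)/q$. Taking $z=1$ in (14) gives $\mathbb E_0L^2\le e^H$ for every $n$. The second claim now follows from (12).

For the first claim, $H\le(2-\varepsilon/2)K\log N$ for large $N$. Fix such an $N$ and let $n\to\infty$. We use the Gaussian limit of a broken sample, which is studied in [8], and derive the form that we need.

Let $\mathbf W$ collect the sums $n^{-1/2}\sum_se_i(\mathbf F^s_{\mathcal J})$ and $n^{-1/2}\sum_se_i'(\mathbf y^s)$ over each group, for $1\le i\le m$. These sums do not depend on the order of the vectors. By the central limit theorem, $\mathbf W$ converges under $\mathbb P_0$ to a standard Gaussian law $Q_m$. Under $\mathbb P_{\mathcal J}$, it converges to the law $P_m$ of independent standard Gaussian pairs with correlations $\lambda_i$.

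Let $R_m:=dP_m/dQ_m$. The formulas for a bivariate Gaussian law give $\mathbb E_{Q_m}R_m^2=e^{H_m}$. They also show that under $P_m$, the variable $\log R_m$ has mean $H_m/2$ and variance $G\sum_{i=1}^m\lambda_i^2\le H$.

The function $f:=\min(R_m,B)$ is bounded and continuous, so

$$\limsup_n\mathbb E_0(L-f(\mathbf W))^2\le e^H-2\mathbb E_{P_m}f+\mathbb E_{Q_m}f^2.$$

The right side tends to $e^H-e^{H_m}$ as $B\to\infty$. Also, $\mathbb E_{Q_m}(f-\Theta)_+\le P_m\{R_m>\Theta\}$. Therefore

$$\limsup_n\mathbb E_0(L-\Theta)_+\le P_m\{R_m>\Theta\}+(e^H-e^{H_m})^{1/2}.$$

Take $\log\Theta=(1-\varepsilon/8)K\log N$. By Chebyshev's inequality, the first term is at most $C/(\varepsilon^2\log N)$ for every $m$. Let $m\to\infty$, apply (13), and then let $N\to\infty$. ∎

Both parts of Corollary 1 have the optimal order.

***Corollary 2***:

(i) If $G\gamma^{d/2}\le c_0\log N$, then $\inf_Sp^*\to1$.

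(ii) Let $G=1$, fix $K$ and $\gamma$, and let $M$ grow. If $M\le(1-\varepsilon)\log\log N/\log(1+K\gamma)$, then $\inf_Sp^*\to1$.

*Proof*: Part (i) follows from Theorem 3 and (5).

For (ii), let $\mu$ be the point mass at the all-ones vector. Then $\ell$ is the $M$-dimensional Mehler kernel with squared correlation $\rho^2=K\gamma/(1+K\gamma)$. Its singular values are $\rho^{m_1+\dots+m_M}$ for integers $m_1,\dots,m_M\ge0$. Hence $\lambda_1=\rho$ and $\sum_i\lambda_i^2=(1+K\gamma)^M$. From (14) with $z=1$,

$$\log\mathbb E_0L^2\le(1+K\gamma)^{M+1}=o(\log N),$$

and (12) applies. ∎

By Corollaries 1(i) and 2(i), the shortest header that permits reliable reconstruction has

$$\max\left\{0,\ \log_2\log N-\frac{M-K}2\log_2\gamma\right\}+O(1) \tag{16}$$

bits, however many sensors are available.

## IV. RELATIONS TO EXISTING INFORMATION THEORETIC RESULTS

### A. Relation to Labeled JSM-2 [4] and Noisy MMV [3]

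For $G=S$, the quantity (2) is linear in $S$, in agreement with the noise reduction effect of [4]. For fixed $G$, it saturates once $S$ reaches the order of $G\gamma^{d/2}$. The following elementary fact shows that MMV has no such saturation.

***Proposition 1***: Fix $N$, $K$, $M\ge K+1$ and $\sigma>0$, and let all sensors use one standard Gaussian matrix $\mathbf A$. The decoder that minimizes $\sum_s\|\mathbf Q(\mathbf A_{\mathcal J})\mathbf y^s\|^2$ needs no labels, and its worst-case failure probability tends to zero as $S\to\infty$.

*Proof*: Fix $\mathcal J\ne\mathcal I$. Let $D$ be the criterion at $\mathcal J$ minus the criterion at $\mathcal I$, divided by $S$. Given $\mathbf A$, it has mean $m=S^{-1}\sum_s\|\mathbf Q(\mathbf A_{\mathcal J})\mathbf A\mathbf x^s\|^2$ and variance at most $(4\sigma^2m+4d\sigma^4)/S$.

The matrix $S^{-1}\sum_s\mathbf x^s_{\mathcal I\setminus\mathcal J}(\mathbf x^s_{\mathcal I\setminus\mathcal J})^T$ has diagonal entries at least one. It thus has a unit eigenvector $\mathbf v$ with eigenvalue at least one, and $m\ge\|\mathbf Q(\mathbf A_{\mathcal J})\mathbf A_{\mathcal I\setminus\mathcal J}\mathbf v\|^2\sim\chi_d^2$. For every $\delta>0$,

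$$\mathbb P\{D\le0\}\le\mathbb P\{\chi^2_d<\delta\}+\frac{4\sigma^2}{S\delta}+\frac{4d\sigma^4}{S\delta^2}.$$

Sum over $\mathcal J$, let $S\to\infty$, and then let $\delta\to0$. ∎

Below the threshold (3), infinitely many anonymous sensors therefore succeed with a common matrix and fail with independent matrices.

Above the threshold, the comparison is reversed. If all signals in MMV equal the all-ones vector on $\mathcal I$, the average of the $\mathbf y^s$ is a sufficient statistic. Fano's inequality then requires $\frac M2\log(1+SK\gamma)\ge(1-o(1))K\log N$, as in the identical vectors scenario of [3]. For $\gamma$ polylogarithmic in $N$, MMV thus needs $S\ge N^{2K/M-o(1)}$. By Theorem 2, anonymous JSM-2 succeeds with any $S$ such that $S/\log N\to\infty$.

### B. Relation to Broken Samples and Shuffled Regression [7]–[11]

That a broken sample carries bounded information is the insight of [7] and [8], and our converses rest on their identity. Their results concern a known i.i.d. law and a single alternative. Here each sensor has its own unknown, unbounded signal, and $\binom NK-1$ overlapping candidates must be rejected at once. Lemmas 1–3 provide tests with the required exponents, uniformly over the signals. Lemma 4 shows that the unknown amplitudes reduce the $\chi^2$-information to order $\gamma^{(M-K)/2}$. For known amplitudes it has order $\gamma^M$, as in the proof of Corollary 2.

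The condition in [10] requires an SNR that grows polynomially with the number of samples, because the permutation is also recovered. Our decoders do not estimate the labels, and (11) does not involve $S$. Estimation without recovery of the pairing appears in [11] for one regression vector shared by all samples. That model does not include the signals of JSM-2, which vary freely from sensor to sensor.

## V. CONCLUSIONS

We have determined how support set reconstruction in noisy JSM-2 depends on knowing who sent each vector.

i. The single quantity (2) governs the minimax problem, from full anonymity to full labeling.

ii. The threshold constant is exact for $S=o(\log N)$ and for infinitely many sensors.

iii. The header length (16) is necessary and sufficient. Without a header, $M=K+1$ requires $\gamma$ of order $\log^2N$, and a fixed $\gamma$ requires $M$ of order $\log\log N$.

Some questions remain. We have not found the threshold constant when $S$ is of order $\log N$. Along a prescribed sequence with $S/\log N\to\infty$, Theorems 2 and 4 leave a factor of two in $G\gamma^{d/2}$, which we close only when $S\to\infty$ first. We have not treated $K=1$ or growing $K$, and our decoders, like that of [4], search over all support sets.

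## APPENDIX A
### PROOFS OF LEMMAS 1 AND 2

We begin with three facts about $\zeta$.

(F1) For fixed $\mathbf F\in\mathcal F$ and $\mathbf y\sim\mathcal N(\mathbf 0,v\mathbf I_M)$, we have $\mathbb E\zeta=(1+v/\sigma^2)^{-d/2}$. Each $\mathbf y^t$ has this law with $v=\|\mathbf x^t\|^2+\sigma^2$. Hence $\mathbb E\zeta(\mathbf F,\mathbf y^t)\le(2+\gamma)^{-d/2}\le q$.

(F2) Let $\mathbf y\neq\mathbf 0$ be fixed and $\mathbf F$ Gaussian, or let $\mathbf F$ be fixed and $\mathbf y$ uniform on a sphere. In both cases $\|\mathbf Q(\mathbf F)\mathbf y\|^2/\|\mathbf y\|^2$ is $\mathrm{Beta}(d/2,K/2)$. Since $K\ge2$, its density at $x$ is at most $Cx^{d/2-1}$. The mean of $\zeta$ is therefore a function of $\|\mathbf y\|$ alone, and it satisfies

$$\vartheta(\|\mathbf y\|):=\mathbb E\zeta\le\min\left(1,Cq\|\mathbf y\|^{-d}\right).$$

(F3) For $j\in\mathcal I$, we have $\mathbb E\,\mathbb E_j\zeta(\mathbf F^s_{\mathcal I},\mathbf y^s)\le(2+\gamma)^{-d/2}$. Indeed, replace the column $\mathbf f_j^s$ of $\mathbf F^s_{\mathcal I}$ by an independent copy to get $\mathbf F'$. Then $\mathbf Q(\mathbf F')\mathbf y^s=\mathbf Q(\mathbf F')(x^s(j)\mathbf f^s_j+\mathbf n^s)$. The vector in parentheses is independent of $\mathbf F'$, so (F1) applies with $v\ge1+\sigma^2$.

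Below, $\omega_s:=(\mathbf F^s_{\mathcal I},\mathbf y^s)$. These pairs are independent across sensors. Double sums run over sensors in the same group.

*Proof of Lemma 1*: Put $u_{st}:=\mathbb E_j\zeta(\mathbf F^s_{\mathcal I},\mathbf y^t)\in[0,1]$ and $\bar u:=S^{-1}\sum_{s,t}u_{st}$. Keeping only the term $t=s$ in $\Phi_s$ gives

$$\sum_s\log\Phi_s\ge-\frac1{2\sigma^2}\sum_s\|\mathbf Q(\mathbf F^s_{\mathcal I})\mathbf n^s\|^2=:-X/2.$$

Concavity gives $\sum_s\log\mathbb E_j\Phi_s\le S\log\bar u$. The bound on $\mathbb E\bar u$ follows from (F1) and (F3).

For $s\ne t$, we have $\mathbb E[u_{st}|\omega_s]\le q$ and $\mathbb E[u_{st}|\omega_t]=\vartheta(\|\mathbf y^t\|)$. By (F2),

$$\vartheta^2\le\vartheta^{1+1/d}\le Cq\sigma\|\mathbf y^t\|^{-d-1}.$$

Since $d+1<M$, we have $\mathbb E\|\mathbf y^t\|^{-d-1}\le C$. Both conditional means thus have second moment at most $Cq\sigma$.

Two off-diagonal terms that share exactly one sensor are independent given that sensor. By the Cauchy–Schwarz inequality, their covariance is at most $Cq\sigma$. If they share both sensors, it is at most $q$. The diagonal terms are mutually independent, each with variance at most $q$. For $r\le1$, we conclude that

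$$\mathbb V[\bar u]\le\frac C{S^2}\left(Sq+Gn^2q+Gn^3q\sigma\right)\le\frac{C(q+r\sigma)}G\le\frac{C\sigma}G.\qquad∎$$

*Proof of Lemma 2*: Here $C$ may also depend on $w$ and $\eta$, but not on $\tau$. Put $\psi_{st}:=\psi(\mathbf F^s_{\mathcal I},\mathbf y^t)$ and

$$\alpha_s:=\mathbb E\psi_{ss},\qquad\beta_t:=q^{-1}\mathbb E\,h(\mathbf F,\mathbf y^t)^2\le C,$$

where $\mathbf F$ is independent of $\mathbf y^t$.

*Step 1: products of off-diagonal terms.* We have $|h|\le C$. By (F1), $\mathbb E|h(\mathbf F,\mathbf y^t)|\le Cq$ for each fixed $\mathbf F$. By (F2) and the cutoff at $\eta$, $\mathbb E|h(\mathbf F,\mathbf y)|\le Cq$ for each fixed $\mathbf y$. The averages $\mathbb E_j$ and $\mathbb E_o$ preserve these three bounds, so they hold for $\psi$ as well.

The two averages commute, and $\mathbf y^t$ is isotropic. Hence, for $s\ne t$,

$$\mathbb E[\psi_{st}|\omega_s]=\mathbb E[\psi_{st}|\omega_t]=0.$$

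Both averages are orthogonal projections under the product law, so $\mathbb E\psi_{st}^2\le q\beta_t$.

Regard a product of at most four off-diagonal factors $\psi_{st}$ as a multigraph on the sensors. Its mean is zero if some vertex has degree one. If the multigraph is connected with $v$ vertices, the absolute value of its mean is at most $Cq^{v-1}$. To see this, bound the factors outside a spanning tree by $C$, and integrate out the leaves one at a time.

*Step 2: concentration.* By Step 1,

$$\mathbb E\Big(\sum_{s\ne t}\psi_{st}\Big)^2\le CGn^2q=CS^2q/G=o(S^2).$$

The $\psi_{ss}$ are independent and bounded. Thus $\sum_sT_s=\sum_s\alpha_s+o_P(S)$.

Next let $V:=\sum_s(\sum_{t\ne s}\psi_{st})^2$, a sum of terms $\psi_{st}\psi_{st'}$. Each term has nonnegative mean, which is zero unless $t=t'$. Hence $\mathbb EV\le r\sum_t\beta_t$.

Two terms are independent unless they share a sensor. If they do, their covariance is at most the mean of their product, which is a connected multigraph with four edges. With five vertices it is a tree, and its mean is zero. Otherwise it has $v\in\{2,3,4\}$ vertices, and there are at most $CGn^v$ such products. Therefore

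$$\mathbb V[V]\le CG\sum_{v=2}^4n^vq^{v-1}\le CSr(1+r)^2=CS^2(1+r)^2\,q/G.$$

It follows that $V\le r\sum_t\beta_t+o_P(S(1+r))$.

The same mean and variance bounds hold if the $j$th columns in $V$ are replaced by independent copies, which we adjoin to the $\omega_s$. As $\mathbb E_jV$ is a conditional expectation of that modified sum, it also obeys these bounds.

By Minkowski's inequality, $\sum_sT_s^2\le(\sqrt V+C\sqrt S)^2$ and $\sum_s\mathbb E_jT_s^2\le(\sqrt{\mathbb E_jV}+C\sqrt S)^2$. Substituting in (9) gives

$$\frac{1+r}SZ^{(2)}_{\mathcal I,j}\ge\frac1S\sum_s\left(\tau\alpha_s-\frac{\tau^2}2\beta_s\right)-\frac{C\tau^2}{\sqrt{1+r}}-o_P(1). \tag{17}$$

*Step 3: the moments.* Write $\mathbf x=\mathbf x^s_{\mathcal I}$. If $\mathbf y=\mathbf F\mathbf x+\sigma\mathbf g$, then $\mathbf F^+\mathbf y=\mathbf x+\sigma\mathbf F^+\mathbf g$ and $\mathbf Q(\mathbf F)\mathbf y=\sigma\mathbf Q(\mathbf F)\mathbf g$ are independent given $\mathbf F$. Also $\mathbb E[\zeta|\mathbf F]=2^{-d/2}$. Hence

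$$\left|\mathbb Eh(\omega_s)-\mathbb E\,w(\mathbf F,\mathbf x+\sigma\mathbf F^+\mathbf g)\right|\le2^{d/2}\|w\|_\infty\,\mathbb P\{\|\mathbf g\|<\eta\}=:\epsilon(\eta), \tag{18}$$

and $\epsilon(\eta)\to0$ as $\eta\to0$.

For (i), (F2) shows that $\mathbb E_oh$ does not depend on $\mathbf F$, so $\psi=h-\mathbb E_jh$. By (18) and (F3),

$$\alpha_s\ge1-\epsilon(\eta)-(2/3)^{d/2}\ge1/6$$

for small $\eta$. The right side of (17) is then at least $\tau/6-C\tau^2-o_P(1)$, and a small $\tau$ proves (i).

For (ii), (F2) and (F3) give $\alpha_s=\mathbb Eh(\omega_s)+O(q)$. With $v=\|\mathbf x\|^2+\sigma^2$, dropping the cutoff and using the same independence gives

$$\beta_s\le\frac{2^d}q\left(1+\frac{2v}{\sigma^2}\right)^{-d/2}\mathbb E\,w(\mathbf F,\sqrt v\,\mathbf F^+\mathbf g)^2\le(2/v)^{d/2}\,\mathbb E\,w(\mathbf F,\sqrt v\,\mathbf F^+\mathbf g)^2.$$

The function $w$ is bounded and uniformly continuous, and $0\le\sqrt v-\|\mathbf x\|\le\sigma$. So, uniformly in $\mathbf x\in\Omega$ as $\sigma\to0$,

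$$\alpha_s\ge a_w(\mathbf x)-\epsilon(\eta)-o(1),\qquad\beta_s\le b_w(\mathbf x)+o(1).$$

For $\tau=1$ and $r\to\infty$, the right side of (17) is at least $\kappa_w/2-\epsilon(\eta)-o_P(1)$. Finally, $S/(1+r)=(1-o(1))G/q$. ∎

## APPENDIX B
### PROOFS OF LEMMAS 3 AND 4

***Fan's minimax theorem [16]***: Let $\Psi(w,\mu)$ be concave in $w$ on a convex set, and convex and continuous in $\mu$ on a compact convex set. Then $\sup_w\min_\mu\Psi=\min_\mu\sup_w\Psi$.

*Proof of Lemma 3*: We first show that $\kappa<\infty$. Take $\mu(\mathbf x)\propto\|\mathbf x\|^{-M-1}$ on $\Omega$. For $R\ge2\sqrt K$, the set $\Omega$ contains at least a fixed positive fraction of the sphere of radius $R$. Thus $\mu\{R\le\|\mathbf x\|\le2R\}\ge cR^{-d-1}$. Choosing $R=2\sqrt K+\|\mathbf y\|$ gives $p_\mu(\mathbf y)\ge c(1+\|\mathbf y\|)^{-M-d-1}$. The integrand in (6) is therefore at most

$$C\|\mathbf x\|^{-K-1}(1+\|\mathbf F\|)^{M+d+1}/\Delta(\mathbf F).$$

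The first factor is integrable on $\Omega$. The variable $\Delta(\mathbf F)$ is a product of independent chi variables with $M,\dots,d+1$ degrees of freedom. As $d+1\ge2$, we have $\mathbb E\Delta^{-3/2}<\infty$, and Hölder's inequality gives $\mathcal V(\mu)<\infty$.

Let $\bar\Omega$ be the one-point compactification of $\Omega$. The functions $a_w,b_w$ extend continuously to $\bar\Omega$, where $a_w(\infty)$ is the constant part of $w$ and $b_w(\infty)=0$. For a probability measure $\mu$ on $\bar\Omega$, let $\Psi(w,\mu):=\int(2a_w-b_w)\,d\mu$. Fan's theorem, with the weak topology on measures, gives

$$\sup_w\kappa_w=\min_\mu\sup_w\Psi(w,\mu). \tag{19}$$

Suppose that $\mu\{\infty\}>0$. Take $w=B(1-f_m)$, where $B>0$ and the $f_m$ are continuous functions of compact support with $0\le f_m\uparrow1$. Then $a_w\ge0$, $a_w(\infty)=B$, and $\int b_w\,d\mu\to0$ by dominated convergence. As $B$ is arbitrary, $\sup_w\Psi=\infty$.

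Now let $\mu$ be carried by $\Omega$. Define two finite measures on $\mathcal F\times\mathbb R^K$ by

$$\mathsf A:=\mathbb P(d\mathbf F)\,\mu(d\mathbf z),\qquad\mathsf B:=(4\pi)^{d/2}\Delta(\mathbf F)\,p_\mu(\mathbf F\mathbf z)\,\mathbb P(d\mathbf F)\,d\mathbf z.$$

Given $\mathbf F$, the vector $\|\mathbf x\|\mathbf F^+\mathbf g$ has density $(2\pi\|\mathbf x\|^2)^{d/2}\Delta(\mathbf F)\varphi_{M,\|\mathbf x\|^2}(\mathbf F\mathbf z)$. Hence

$$\Psi(w,\mu)=2\int w\,d\mathsf A-\int w^2\,d\mathsf B.$$

If $\mu$ has a density, completing the square gives $\Psi\le\int(d\mathsf A/d\mathsf B)^2d\mathsf B=\mathcal V(\mu)$.

Conversely, suppose that $\sup_w\Psi=v<\infty$. Rescaling $w$ shows that $|\int w\,d\mathsf A|\le\sqrt v\,\|w\|_{L^2(\mathsf B)}$ for all $w\in\mathcal W$. By the Riesz representation theorem, $\mathsf A$ has a density with respect to $\mathsf B$ whose squared norm is at most $v$. So $\mu$ has a density and $\mathcal V(\mu)\le v$. The right side of (19) is thus $\kappa$.

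Finally, $\|\mathbf x\|^2\ge K$ on $\Omega$, so the constant $w=(K/2)^{d/2}$ has $\kappa_w\ge(K/2)^{d/2}$. ∎

*Proof of Lemma 4*: The sum $\sum_i\lambda_i^2$ equals $\mathbb E\int p(\mathbf y|\mathbf F)^2/p(\mathbf y)\,d\mathbf y$. Fix $\mathbf F$ and write $\mathbf y=\mathbf u+\mathbf v$, with $\mathbf u$ in the range of $\mathbf F$ and $\mathbf v$ orthogonal to it. On the range, let $f(\mathbf F\mathbf x):=\mu(\mathbf x)/\Delta(\mathbf F)$, and let $*$ denote convolution. Then

$$p(\mathbf y|\mathbf F)=(f*\varphi_{K,\sigma^2})(\mathbf u)\,\varphi_{d,\sigma^2}(\mathbf v).$$

Put $k(\mathbf v):=(1+\sigma^2)^{-d/2}\exp(-\|\mathbf v\|^2/(2+2\sigma^2))$. For $t\ge1$, we have $\varphi_{d,t+\sigma^2}(\mathbf v)\ge k(\mathbf v)\varphi_{d,t}(\mathbf 0)$. Applying this with $t=\|\mathbf x\|^2$ yields

$$p(\mathbf y)=\int\varphi_{K,t+\sigma^2}(\mathbf u)\,\varphi_{d,t+\sigma^2}(\mathbf v)\,\mu(\mathbf x)\,d\mathbf x\ge k(\mathbf v)\,(p_\mu*\varphi_{K,\sigma^2})(\mathbf u).$$

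By the Cauchy–Schwarz inequality, $(f*\varphi)^2/(p_\mu*\varphi)\le(f^2/p_\mu)*\varphi$. Therefore

$$\int\frac{p(\mathbf y|\mathbf F)^2}{p(\mathbf y)}d\mathbf y\le\int_\Omega\frac{\mu(\mathbf x)^2\,d\mathbf x}{\Delta(\mathbf F)p_\mu(\mathbf F\mathbf x)}\int\frac{\varphi_{d,\sigma^2}(\mathbf v)^2}{k(\mathbf v)}d\mathbf v.$$

The last integral equals $(1+\sigma^2)^d(2\pi\sigma^2(2+\sigma^2))^{-d/2}$, which is at most $(1+\sigma^2)^d(4\pi)^{-d/2}/q$. Averaging over $\mathbf F$ proves the first claim.

The $\lambda_i$ are the singular values of the operator $(\mathsf T\phi)(\mathbf F):=\mathbb E[\phi(\mathbf y)|\mathbf F]$. Put $\hat{\mathbf x}:=\mathbf x/\|\mathbf x\|$ and $\phi_{\mathbf x}(\mathbf z):=\mathbb E\,\phi(\|\mathbf x\|\mathbf z+\mathbf n)$. Then $\mathsf T\phi=\int\phi_{\mathbf x}(\mathbf F\hat{\mathbf x})\,\mu(d\mathbf x)$. By Jensen's inequality, $\int\|\phi_{\mathbf x}\|^2\mu(d\mathbf x)\le\|\phi\|^2$, where the norms are taken under the standard Gaussian law and under $p(\mathbf y)$, respectively.

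Let $\mathbf x,\mathbf x'$ be independent with law $\mu$, and put $\rho:=\hat{\mathbf x}^T\hat{\mathbf x}'$. Given $\mathbf x,\mathbf x'$, the vectors $\mathbf F\hat{\mathbf x}$ and $\mathbf F\hat{\mathbf x}'$ are standard Gaussian with correlation $\rho$. Let $\phi_{\mathbf x,l}$ be the Hermite component of degree $l$ of $\phi_{\mathbf x}$, and let $\Pi_m$ project onto the polynomials in $\mathbf F$ of degree less than $m$. Mehler's formula and the Cauchy–Schwarz inequality give

$$\|(1-\Pi_m)\mathsf T\phi\|^2=\mathbb E\sum_{l\ge m}\rho^l\langle\phi_{\mathbf x,l},\phi_{\mathbf x',l}\rangle\le\mathbb E\left[|\rho|^m\|\phi_{\mathbf x}\|\|\phi_{\mathbf x'}\|\right]\le(\mathbb E\rho^{2m})^{1/2}\|\phi\|^2.$$

Hence $\lambda_i^2\le(\mathbb E\rho^{2m})^{1/2}$ whenever $i\ge\operatorname{rank}\Pi_m$. This rank is finite, and it equals one for $m=1$. Since $K\ge2$ and $\mu$ is a density, $|\rho|<1$ almost surely. The bounds are thus less than one, decrease to zero, and do not depend on $\sigma$. ∎
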